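# ITERATIVE SCALING WITH UNBOUNDED FEATURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Della Pietra, Della Pietra and Lafferty proved that Improved Iterative Scaling converges to the maximum entropy distribution when the configuration space is finite. We extend their theorem to arbitrary measurable spaces and unbounded features, and we find the tail exponent at which it ceases to be true. If the sum of the features has a Gaussian or slightly heavier tail, the algorithm converges in relative entropy for all data of finite divergence, including data for which no maximum likelihood parameter exists. For every $\alpha<2$ there is a model whose feature sum has tail $O(e^{-m^\alpha})$ and on which the algorithm stays bounded away from the solution forever.

The same threshold governs finite spaces. A Gaussian tail gives an iteration bound that does not involve the largest number of active features, and no smaller exponent gives such a bound. For data in the interior we prove geometric convergence in every steep family, and we apply the results to models of strings of unbounded length.

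# 1. Introduction

This paper concerns the range of validity of Improved Iterative Scaling, the estimation algorithm of Della Pietra, Della Pietra and Lafferty [8]. Given non-negative features $f_1,\dots,f_n$, the algorithm adjusts all the weights of an exponential model at once, solving one scalar equation for each. The main theorem of [8], Proposition 4.1 there, says that on a finite configuration space the iterates converge to the distribution of maximum entropy and maximum likelihood. This holds even when the weights must go to infinity.

As an illustration of what the theorem leaves out, consider a model on strings of all lengths, with features that count substrings. The feature sum $f_\#=\sum_i f_i$ is then unbounded. The older algorithm of Darroch and Ratcliff [7] cannot be set up, since its steps are proportional to $1/\max f_\#$. The equations of the improved algorithm still make sense, because they use $f_\#$ one configuration at a time. Does the algorithm still converge?

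One might expect it to be enough that $f_\#$ have all exponential moments, since the likelihood is then finite, smooth and concave everywhere. We show that this is not enough. Configurations with a large feature sum can stop some weights from increasing while others run off to infinity. The exponent that decides the matter is 2. The algorithm always converges if $\exp(f_\#^2)$ is integrable under the initial model, and for each $\alpha<2$ it can fail although $\exp(f_\#^\alpha)$ is integrable.

The convergence theorems known to us for algorithms of this type assume a finite space or bounded features [3, 5, 7, 8, 9, 10, 14]. The proof in [8] rests on compactness of the simplex, which is not available here. We use instead the fact that the curvature of the auxiliary function is controlled by the entropy of the current model. That entropy can be large only when the moment constraints are violated, and a violation is what makes the algorithm progress. For Gaussian tails the two effects balance.

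Section 2 fixes the notation and states the main results. Section 3 proves convergence and the iteration bound, and Section 4 constructs the counterexample. Section 5 treats steep families and strings. Section 6 compares the results with earlier work and records what remains open.

# 2. The Estimation Problem

*2.1 Form of the models.* Let $\Omega$ be a measurable space, let $q_0$ be a probability distribution on it, and let $f=(f_1,\dots,f_n)$ be non-negative measurable functions. We write $p[g]$ for the expectation of $g$ under $p$, and $D$ for the Kullback-Leibler divergence. The data are a distribution $\tilde p$ with

$$D(\tilde p\,\|\,q_0)\le D_0<\infty,\qquad b=\tilde p[f]\in\mathbf R^n .$$

Let $\Theta$ be the set of $\lambda\in\mathbf R^n$ with $q_0[e^{\lambda\cdot f}]<\infty$. For $\lambda\in\Theta$, let $\lambda\circ q_0$ have density proportional to $e^{\lambda\cdot f}$ with respect to $q_0$. Put

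$$\mathcal P=\{p: p[f]=b\},\qquad \mathcal Q=\{\lambda\circ q_0:\lambda\in\Theta\},$$

and let $\bar{\mathcal Q}$ be the closure of $\mathcal Q$ in total variation. The log-likelihood $L(\lambda)=\lambda\cdot b-\log q_0[e^{\lambda\cdot f}]$ is concave and satisfies

$$D(p\,\|\,\lambda\circ q_0)=D(p\,\|\,q_0)-L(\lambda)\qquad (p\in\mathcal P).\tag{2.1}$$

In particular $L\le D_0$. We allow $\lambda_i=-\infty$ when $b_i=0$, with the convention $-\infty\cdot0=0$, and (2.1) remains true.

We use Pinsker's inequality, the lower semicontinuity of $D$, and the entropy inequality

$$p[h]\le D(p\,\|\,q)+\log q[e^h]\qquad(h\ge0).\tag{2.2}$$

We also use the standard fact that the densities of the distributions $p$ with $D(p\,\|\,q_0)\le C$ form a weakly sequentially compact subset of $L^1(q_0)$.

*2.2 The algorithm.* The following is the algorithm of [8], with the root of each equation written as a supremum so that it is always defined.

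**Improved Iterative Scaling.**

> *Initial Data:* $q_0$, $\tilde p$ and $f$ as above.
>
> *Algorithm:*
>
> (0) *Set $\lambda^{(0)}=0$ and $q^{(0)}=q_0$.*
>
> (1) *For each $i$ with $b_i>0$ put*
> $$\gamma_i^{(k)}=\sup\{s:\ q^{(k)}[f_i\,e^{sf_\#}]\le b_i\}.\tag{2.3}$$
> *If $b_i=0$, put $\gamma_i^{(0)}=-\infty$ and $\gamma_i^{(k)}=0$ for $k\ge1$.*
>
> (2) *Set $\lambda^{(k+1)}=\lambda^{(k)}+\gamma^{(k)}$ and $q^{(k+1)}=\lambda^{(k+1)}\circ q_0$, and repeat.*

When $f_\#$ has all exponential moments and $b_i>0$, the step $\gamma_i^{(k)}$ is the unique solution of $q^{(k)}[f_ie^{sf_\#}]=b_i$.

*2.3 The main results.* Let $K(r)=\log q_0[e^{rf_\#}]$. Our tail condition is that for some non-decreasing function $\sigma\ge1$,

$$K(r)\le r^2\sigma(r)^2\quad(r\ge1),\qquad \int_1^\infty\frac{dr}{r\,\sigma(r)}=\infty.\tag{2.4}$$

It holds with constant $\sigma$ if $q_0[\exp(cf_\#^2)]<\infty$ for some $c>0$. It also holds if $K(r)=O(r^2\log^2r)$.

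**Proposition 2.1.** *Suppose that (2.4) holds. Then there is a distribution $q_\star\in\mathcal P\cap\bar{\mathcal Q}$ with the following properties.*

(1) *$D(q_\star\,\|\,q^{(k)})$ decreases to $0$, and $q^{(k)}\to q_\star$ in total variation.*

(2) *$D(\tilde p\,\|\,q^{(k)})$ decreases to $D(\tilde p\,\|\,q_\star)$.*

(3) *$D(p\,\|\,q)=D(p\,\|\,q_\star)+D(q_\star\,\|\,q)$ for all $q\in\bar{\mathcal Q}$ and all $p\in\mathcal P$ with $D(p\,\|\,q_0)<\infty$.*

(4) *$q_\star$ is the unique minimizer of $D(\tilde p\,\|\,q)$ over $q\in\bar{\mathcal Q}$, and of $D(p\,\|\,q_0)$ over $p\in\mathcal P$.*

On a finite space (2.4) is automatic, so this contains Proposition 4.1 of [8]. The next result says something new on finite spaces as well.

**Proposition 2.2.** *Suppose that (2.4) holds with constant $\sigma$ and that every $b_i$ is positive. Then for all $\lambda'\in\mathbf R^n$ and $k\ge1$,*

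$$D(\tilde p\,\|\,q^{(k)})\le D(\tilde p\,\|\,\lambda'\circ q_0)+C\left(\frac{1+\|\lambda'\|_\infty^2}{k}\right)^{\kappa}.$$

*The constants $C,\kappa>0$ depend only on $\sigma$, $D_0$ and the law of $f$ under $\tilde p$. They do not depend on the size of $\Omega$ or on $\sup f_\#$.*

In neither result can the Gaussian exponent be lowered.

**Proposition 2.3.** *For every $\alpha<2$ there are a countable space $\Omega$, finitely many non-negative features, a model $q_0$ with $q_0[\exp(f_\#^\alpha)]<\infty$, and a two-point distribution $\tilde p\ll q_0$ such that the following hold.*

(1) *$\Theta=\mathbf R^n$, $\mathcal P=\{\tilde p\}$ and $\tilde p\in\bar{\mathcal Q}$.*

(2) *$D(\tilde p\,\|\,q^{(k)})\ge\log\cosh1>0.43$ for every $k$, and $q^{(k)}$ does not converge to $\tilde p$.*

(3) *Let $\Omega_m$ be finite sets that contain the support of $\tilde p$ and increase to $\Omega$. For the initial models $q_0(\cdot\mid\Omega_m)$, the expectations of $\exp(f_\#^\alpha)$ and the initial divergences are bounded, and a single parameter vector achieves divergence below $0.1$ for all $m$. Yet the number of iterations needed to reach divergence $0.4$ tends to infinity with $m$.*

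# 3. Convergence

In this section we prove Propositions 2.1 and 2.2. We give two lower bounds for the improvement

$$\Delta_k=L(\lambda^{(k+1)})-L(\lambda^{(k)}),$$

one in terms of the step and one in terms of the violation of the constraints. We then reduce the duality statements to a single limit, and obtain that limit by combining the two bounds.

*3.1 The auxiliary function.* Fix $k$, drop it from the notation, and put

$$\phi_i(s)=q[f_ie^{sf_\#}],\qquad A_i(s)=\int_0^s\bigl(b_i-\phi_i(r)\bigr)\,dr .$$

Suppose that $\tilde p\ll q$ and $b_i>0$. The function $\phi_i$ is non-decreasing and left-continuous. It is at most $1/|s|$ for $s<0$, and it tends to infinity with $s$. Hence $\gamma_i$ is finite and maximizes $A_i$. Moreover $\phi_i(\gamma_i)\le b_i$, with equality if $\phi_i$ is finite at some point to the right of $\gamma_i$, and in particular if $\gamma_i<0$.

The first lemma is the inequality of [8, Lemma 4.13].

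**Lemma 3.1.** *The iterates are well defined, $\Delta_k\ge\sum_iA_i(\gamma_i)$, and each term of the sum is non-negative. Consequently $L(\lambda^{(k)})$ increases to a limit $L_\infty\le D_0$, and $\sum_k\Delta_k\le D_0$.*

*Proof.* Jensen's inequality gives

$$e^{\gamma\cdot f}-1\le\sum_i\frac{f_i}{f_\#}\bigl(e^{\gamma_if_\#}-1\bigr),\tag{3.1}$$

where both sides are zero if $f_\#=0$. The $i$-th term has the finite expectation $\int_0^{\gamma_i}\phi_i$. So $q[e^{\gamma\cdot f}]$ is finite, and

$$\Delta_k=\gamma\cdot b-\log q[e^{\gamma\cdot f}]\ge\gamma\cdot b-q[e^{\gamma\cdot f}-1]\ge\sum_iA_i(\gamma_i).$$

We have $A_i(\gamma_i)\ge A_i(0)=0$, also when $b_i=0$. By (2.1), $D(\tilde p\,\|\,q^{(k+1)})\le D_0$. Thus $\tilde p\ll q^{(k+1)}$ and the iteration continues. □

*3.2 Two bounds for the improvement.* In this subsection every $b_i$ is positive. The letters $c,C$ denote positive constants that may change from line to line.

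**Lemma 3.2.** *We have $\Delta_k\ge c\,\|\gamma^{(k)}\|_\infty^2$, where $c$ depends only on $D_0$ and the law of $f$ under $\tilde p$.*

*Proof.* Choose $\rho>0$ so that each set $E_i=\{f_i\ge\rho,\ f_\#\le1/\rho\}$ has $\tilde p(E_i)\ge\rho$. Restricting the divergence to the partition generated by $E_i$ gives

$$D_0\ge\tilde p(E_i)\log\frac1{q(E_i)}-\log2,$$

so $q(E_i)\ge c$. Thus $\phi_i(s)\ge c\rho e^{\rho s}$ for $s>0$. Since also $\phi_i(s)\le1/|s|$ for $s<0$, we get $|\gamma_i|\le C$.

On $[-C,C]$, the contribution of $E_i$ shows that $\phi_i(s')\ge\phi_i(s)+c(s'-s)$ for $s<s'$. Hence $b_i-\phi_i(s)\ge c(\gamma_i-s)$ for $0\le s\le\gamma_i$, and $\phi_i(s)-b_i\ge c(s-\gamma_i)$ for $\gamma_i\le s<0$. Integration gives $A_i(\gamma_i)\ge c\gamma_i^2/2$. □

**Lemma 3.3.** *Suppose that (2.4) holds, and put $B=6+\|b\|_1$. Let $R\ge\max(1,\|\lambda^{(k)}\|_\infty)$ and $\eta=R\,\|b-q^{(k)}[f]\|_1$. Then*

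$$D(q^{(k)}\,\|\,q_0)\le L(\lambda^{(k)})+\eta,\qquad \Delta_k\ge c\,\frac{\min(\eta,1)^2}{R^2\sigma(BR)^2},\tag{3.2}$$

*where $c$ depends only on $n$, $b$, $D_0$ and $\sigma(1)$.*

*Proof.* Write $g=b-q[f]$. The first inequality follows from the identity $D(q\,\|\,q_0)=L(\lambda)-\lambda\cdot g$.

For the second, put $s_R=\sigma(BR)$, $M=2BRs_R^2$ and $X=\min(f_\#,M)$. For $0\le r\le BR$ we have $K(r)\le K(1)+r^2s_R^2$. Markov's inequality with $r=m/(2s_R^2)$ gives

$$q_0(f_\#\ge m)\le e^{K(1)}e^{-m^2/(4s_R^2)}\qquad(0\le m\le M).$$

Integrating this tail bound, we find $q_0[\exp(X^2/(8s_R^2))]\le1+e^{K(1)}$. By (2.2) and the first inequality of (3.2),

$$q[X^2]\le Cs_R^2(1+\eta).\tag{3.3}$$

Next we bound the contribution of the set $f_\#>M$. The density of $q$ is

$$e^{\lambda\cdot(f-b)+L(\lambda)}\le e^{Rf_\#+R\|b\|_1+D_0}.$$

Since $f_\#^2e^{f_\#}\le e^{2Rf_\#}$, it follows that

$$\begin{aligned}
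q[f_\#^2e^{f_\#};\,f_\#>M]&\le e^{R\|b\|_1+D_0}\,q_0[e^{3Rf_\#};\,f_\#>M]\\
&\le\exp\bigl(R\|b\|_1+D_0+K(6R)-3RM\bigr)\le e^{D_0}.
\end{aligned}\tag{3.4}$$

The last step uses $K(6R)\le36R^2s_R^2$ and $3RM=(36+6\|b\|_1)R^2s_R^2$.

For $|s|\le1/M$, the bounds (3.3) and (3.4) give

$$\phi_i'(s)\le q[f_\#^2e^{sf_\#}]\le e\,q[X^2]+e^{D_0}\le V,\qquad V=C_1s_R^2(1+\eta),$$

where we may take $C_1\ge2B$. Hence $A_i(s)\ge sg_i-Vs^2/2$ on this interval. Choose $i$ with $|g_i|\ge\eta/(nR)$, and let $s$ have the sign of $g_i$ and absolute value $\eta/(nRV)$. This is at most $1/M$. Since $\gamma_i$ maximizes $A_i$,

$$\Delta_k\ge A_i(s)\ge\frac{\eta^2}{2n^2C_1(1+\eta)R^2s_R^2}.$$

Finally $\eta^2/(1+\eta)\ge\min(\eta,1)^2/2$. □

The geometric mean of the two bounds is

$$\Delta_k\ge c\,\min(\eta,1)\,\frac{\|\gamma^{(k)}\|_\infty}{R\,\sigma(BR)}.\tag{3.5}$$

*3.3 Duality.* The two lemmas here belong to the known theory of information projections [4, 6]. We prove them in the form that we need.

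**Lemma 3.4.** *Suppose that $\lambda_m\in\Theta$ and $\lambda_m\circ q_0\to q$ in total variation. If $p\in\mathcal P$ and $p\ll q$, then $L(\lambda_m)$ has a finite limit and $D(p\,\|\,q)=D(p\,\|\,q_0)-\lim L(\lambda_m)$.*

*Proof.* The log-densities $h_m=\lambda_m\cdot(f-b)+L(\lambda_m)$ converge in $q$-measure to $h=\log dq/dq_0$. They lie in the space of affine functions of $f$, taken modulo $q$-null functions. This space is finite-dimensional. It is therefore closed under convergence in measure, and every linear functional on it is continuous. Expectation under $p$ is such a functional, so $L(\lambda_m)=p[h_m]\to p[h]$. It remains to note that $D(p\,\|\,q)=D(p\,\|\,q_0)-p[h]$. □

**Lemma 3.5.** *Suppose that the iterates lie in $\bar{\mathcal Q}$ and that $D(q_\star\,\|\,q^{(k)})\to0$ for some $q_\star\in\mathcal P$. Then all the conclusions of Proposition 2.1 hold.*

*Proof.* Property (1) follows from (2.1), Lemma 3.1 and Pinsker's inequality. Thus $q_\star\in\bar{\mathcal Q}$. By (2.1), $D(q_\star\,\|\,q_0)$ is finite.

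Let $p\in\mathcal P$ have $D(p\,\|\,q_0)<\infty$. Since $D(p\,\|\,q^{(k)})\le D(p\,\|\,q_0)$, lower semicontinuity shows that $p\ll q_\star$. Applying Lemma 3.4 with $q=q_\star$, first to $p$ and then to $q_\star$ itself, we obtain

$$D(p\,\|\,q_\star)=D(p\,\|\,q_0)-D(q_\star\,\|\,q_0).\tag{3.6}$$

Now let $q=\lim\lambda_m\circ q_0$. If $p\not\ll q$, then $q_\star\not\ll q$ and both sides of (3) are infinite. If $p\ll q$, then $L(\lambda_m)$ converges. By (2.1), $D(q_\star\,\|\,\lambda_m\circ q_0)$ is then bounded, so $q_\star\ll q$. Apply Lemma 3.4 to $p$ and to $q_\star$, subtract, and use (3.6). This proves (3). Properties (2) and (4) follow from (3) and (1). □

*3.4 The limit.* We can now prove the main result.

*Proof of Proposition 2.1.* Under (2.4) we have $\Theta=\mathbf R^n$. The iterates lie in $\bar{\mathcal Q}$, since by dominated convergence a weight $-\infty$ can be approximated by finite weights. So it suffices to find $q_\star\in\mathcal P$ with $D(q_\star\,\|\,q^{(k)})\to0$.

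Features with $b_i=0$ vanish almost surely under $q^{(1)}$. We may discard them and restart from $q^{(1)}$. Its density is at most $Ce^{Cf_\#}$, so it satisfies (2.4) with $\sigma(r)$ replaced by $C'\sigma(C'r)$. We therefore assume that all $b_i>0$.

Put

$$R_k=\max\Bigl(1,\ \max_{j\le k}\|\lambda^{(j)}\|_\infty\Bigr),\qquad \eta_k=R_k\,\|b-q^{(k)}[f]\|_1 .$$

We claim that $\liminf\eta_k=0$. Otherwise $\eta_k$ is bounded away from zero for large $k$. Since $\Delta_k\to0$, (3.2) forces $R_k\to\infty$. But by (3.5), for large $k$,

$$\Delta_k\ge c\,\frac{R_{k+1}-R_k}{R_k\,\sigma(BR_k)}\ge c\int_{R_k}^{R_{k+1}}\frac{dr}{r\,\sigma(Br)} .$$

By (2.4) the sum of the right sides diverges. This contradicts Lemma 3.1 and proves the claim.

Take a subsequence on which $\eta_k\to0$. Along it $q^{(k)}[f]\to b$, and $\limsup D(q^{(k)}\,\|\,q_0)\le L_\infty$ by (3.2). Along a further subsequence the densities converge weakly in $L^1(q_0)$. The limit is a distribution $q_\star$ with $D(q_\star\,\|\,q_0)\le L_\infty$.

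For any $r,m>0$, (2.2) gives along the subsequence

$$r\,q^{(k)}[f_\#;\,f_\#>m]\le C+\log q_0\bigl[\exp(rf_\#1_{\{f_\#>m\}})\bigr].$$

The logarithm tends to zero as $m\to\infty$, and $r$ is arbitrary. So the features are uniformly integrable along the subsequence, and $q_\star[f]=b$. Now (2.1) gives, for the whole sequence,

$$D(q_\star\,\|\,q^{(k)})=D(q_\star\,\|\,q_0)-L(\lambda^{(k)})\le L_\infty-L(\lambda^{(k)})\longrightarrow0.\qquad\square$$

*3.5 The number of iterations.* Given (3.2) and (3.5), the argument follows the one that Mukherjee, Rudin and Schapire [11] used for AdaBoost.

*Proof of Proposition 2.2.* Redefine $R_j$ by including $\|\lambda'\|_\infty$ in the maximum, and define $\eta_j$ accordingly. Let $\delta_j=L(\lambda')-L(\lambda^{(j)})$. By (2.1) it is $\delta_k$ that we must bound, and we may assume that it is positive.

For $j\le k$ we have $0<\delta_j\le D_0$. By concavity of $L$ we also have $\delta_j\le2\eta_j$. Thus $\min(\eta_j,1)\ge\delta_j/(2+D_0)$. Since $\Delta_j=\delta_j-\delta_{j+1}$, (3.5) gives for $j<k$

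$$\log\frac{R_{j+1}}{R_j}\le\frac{\|\gamma^{(j)}\|_\infty}{R_j}\le C_2\frac{\Delta_j}{\delta_j}\le C_2\log\frac{\delta_j}{\delta_{j+1}} .$$

Hence $R_k\le R_0(D_0/\delta_k)^{C_2}$. By (3.2),

$$D_0\ge\sum_{j<k}\Delta_j\ge c\,k\,\delta_k^2/R_k^2 .$$

Together these give $\delta_k^{2+2C_2}\le CR_0^2/k$. □

# 4. Failure for Heavier Tails

In this section we prove Proposition 2.3. The idea is as follows. A weight $x$ has to reach the value 1, and configurations that we call *latches* hold it below 0. A latch would give way if a coordinate $y_i$ could retreat. Configurations with large feature sums, the *brakes*, make this retreat slow. Meanwhile the *springs* push another coordinate forward and set a new latch before the old one gives way.

*4.1 Form of the example.* We may assume that $1<\alpha<2$. Choose $\epsilon\in(0,1/32]$ and an integer $N$ with

$$\alpha(1+18\epsilon)<2,\qquad(1+\epsilon)^N\ge2/\epsilon,$$

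and put $\theta=1-16\epsilon$. There are $n=N+3$ features, denoted $f_x,f_a,f_t,f_{y_1},\dots,f_{y_N}$. We write the parameter vector as

$$\lambda=(x,\ a,\ -t,\ -y_1,\dots,-y_N),$$

and we read the subscript of $y$ modulo $N$. For $T\in\{1,2,4,\dots\}$ and $l\in\{1,2,3,\dots\}$ put

$$M_T=T^{1+18\epsilon},\qquad h_T(t)=T^\theta(1+t/T),$$

$$t_l=\exp\bigl((1+\epsilon)^l\bigr),\qquad m_l=t_l^{\epsilon},\qquad P_l=t_l^{1-2\epsilon}.$$

Note that

$$t_{l+1}=t_l^{1+\epsilon},\qquad m_l^2\le P_l,\qquad t_l^2\le t_j^{\epsilon}\quad\text{for }l\le j-N.\tag{4.1}$$

The table lists the configurations. Each has a mass $\mu$ that depends on $\lambda$. Features that are not shown are equal to 1.

| configuration | $\log\mu$ | features |
|---|---|---|
| $\omega_\pm$ | $\pm(x-1)$ | $f_x=1\pm1$ |
| spring $T$ | $-\epsilon\log T-(a+t+y_1+\dots+y_N)/T$ | $f_a=1-1/T$, and $f_t=f_{y_i}=1+1/T$ for all $i$ |
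| brake $T$ | $M_T\,(a-h_T(t))$ | $f_a=1+M_T$, $f_t=1+M_TT^{\theta-1}$ |
| latch $l$ | $m_l(x+2^{-l})+m_l^2\,(y_l/P_l-1-t/t_l^2)$ | $f_x=1+m_l$, $f_{y_l}=1-m_l^2/P_l$, $f_t=1+m_l^2/t_l^2$ |

All features are non-negative, and $f_\#\ge1$. We have $f_\#\le2n$ on $\omega_\pm$ and on the springs, $M_T\le f_\#\le2nM_T$ on brake $T$, and $f_\#\le2nm_l$ on latch $l$.

In every row the gradient of $\log\mu$ with respect to $\lambda$ is $f-\mathbf 1$. So, with $Z=\sum_\omega\mu(\omega)$, the distributions $\mu/Z$ form an exponential family with features $f$.

Let $\tilde p$ be uniform on $\omega_\pm$. Then $b=\mathbf1$ and

$$D(\tilde p\,\|\,\mu/Z)=\log(Z/2).\tag{4.2}$$

The step $\gamma_i$ of the algorithm is the zero of the strictly increasing function

$$F_i(s)=\sum_\omega\mu(\omega)\bigl(f_i(\omega)e^{sf_\#(\omega)}-1\bigr).$$

Let $J$ be a large integer, and let $q_0$ be the member of the family at the point

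$$x=-1,\qquad a=0,\qquad t=t_J,\qquad y_J=P_J,\qquad\text{all other }y_i=0 .$$

We describe the iterates in these coordinates, starting from this point. In the rest of the section, $c$, $C$ and all implied constants depend only on $\epsilon$ and $N$, and not on $J$. We take $J$ so large that the finitely many inequalities below that hold for large $t$ hold for all $t\ge t_J$.

At the starting point spring $T$ has mass at most $T^{-\epsilon}$, and brake $T$ has mass at most $\exp(-T^{2+2\epsilon})$. Every latch has $y_l/P_l-1-t/t_l^2\le0$. This is clear unless $l\equiv J$ and $l\le J-N$, and in that case it follows from (4.1). So latch $l$ has mass at most $e^{-m_l/2}$, and at most $e^{-m_l^2/2}$ once $P_l\ge2P_J$. It follows that $\sum\mu f_\#\le C$ at the start. By the choice of $\epsilon$, it also follows that $q_0[\exp(f_\#^\alpha)]<\infty$.

*4.2 The springs.* Put

$$h(t)=\min_Th_T(t),\qquad S=\sum_T\mu(\text{spring }T)/T .$$

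Taking $T\le t<2T$ shows that $h(t)\le3t^\theta$.

**Lemma 4.1.** *The following hold along the iteration.*

(1) *$Z\le C$, $|x|\le C$, $\sum_\omega\mu f_\#\le C$ and $\sum_k\|\gamma^{(k)}\|_\infty^2\le C$.*

(2) *$t$ increases, $a\le3t^\theta+C$, $y_i\le Ct$ and $S\ge ct^{-1-\epsilon}$.*

(3) *Each step raises $t$ by at least $ct^{-1-\epsilon}$. It also raises $y_i$ by at least this amount if the latches with $l\equiv i$ have total mass $O(t^{-3})$.*

*Proof.* By (4.2) and Lemma 3.1, $Z$ is non-increasing, and so $Z\le C$. The masses of $\omega_\pm$ then bound $|x|$, and Lemma 3.2 bounds the sum of the squared steps. Jensen's inequality gives $f_\#e^{\gamma\cdot f}\le\sum_if_ie^{\gamma_if_\#}$, and the step equations say that $\sum_\omega\mu f_ie^{\gamma_if_\#}=Z$. So after a step the value of $\sum\mu f_\#$ is at most $nZe^{-\sum_i\gamma_i}\le C$. This proves (1).

Since $F_t(0)>0$, the coordinate $t$ increases. Every mass is at most $C$. For the brakes this gives $a\le h(t)+C$, and for the latches $1,\dots,N$ it gives $y_i\le Ct$. Hence $a+t+\sum y_i\le Ct$, and the spring with $T\le t<2T$ alone contributes $ct^{-1-\epsilon}$ to $S$. This proves (2).

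For (3), consider the feature $f_t$ or one of the features $f_{y_i}$. Call it $f_\nu$, and let $W$ be the total mass of the configurations on which $f_\nu<1$. For $0<s\le1$,

$$F_\nu(-s)=\sum\mu\,(f_\nu-1)e^{-sf_\#}+\sum\mu\,(e^{-sf_\#}-1)\ge e^{-2n}S-W-Cs .$$

For $f_t$ we have $W=0$. For $f_{y_i}$, $W$ is the mass of the latches with $l\equiv i$. If $W=O(t^{-3})$, the right side is positive at $s=ct^{-1-\epsilon}$ for a small $c$, and then $\gamma_\nu<-s$. □

In particular $t\to\infty$.

*4.3 The brakes.* The next lemma limits how far each $y_i$ can retreat.

**Lemma 4.2.** *Let $u\ge t_J$. Over all steps that start with $t<u$, the decreases of each $y_i$ add up to at most $Cu^{1-5\epsilon}$.*

*Proof.* Consider the block of steps that start with $v\le t<2v$, where $v=2^rt_J$ and $r\ge0$. By Lemma 4.1 it contains at most $Cv^{2+\epsilon}$ steps.

At a given step, call brake $T$ *near* if $h_T(t)\le6t^\theta$, and *far* otherwise. A near brake has $cv\le T\le Cv$, so there are at most $C$ of them. A far brake has $h_T(t)-a\ge h_T(t)/3$ by Lemma 4.1(2), and $h_T(t)\ge\max(T,t)^\theta$. Therefore

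$$\sum_{\text{far brakes}}\mu f_\#e^{f_\#}\le\sum_T\exp\bigl(-\tfrac14\max(T,t)^\theta\bigr)=O(v^{-3}).\tag{4.3}$$

Put $\tau=v^{-1-6\epsilon}$ and $\tau'=v^{-1-17\epsilon}$. Call a step *slack* if it starts with $a<h(t)-\tau$, and *tight* otherwise. We prove three estimates.

(a) *Every step has $\gamma_a\ge-\tau'$.* Outside the brakes $f_a\le1$, so these configurations contribute non-positive terms to $F_a(-\tau')$. The term of $\omega_+$ is at most $-c\tau'$. A near brake contributes at most $CM_Te^{-\tau'M_T}$, which is $O(v^{-3})$ because $\tau'M_T\ge cv^{\epsilon}$. With (4.3) we get $F_a(-\tau')<0$.

(b) *Every slack step has $\gamma_a\ge\tau/(4n)$.* Put $s=\tau/(4n)$. A near brake has mass at most $e^{-M_T\tau}$, so it contributes at most $2nM_Te^{-M_T\tau/2}=O(v^{-3})$ to $F_a(s)$. The far brakes are covered by (4.3). On the other configurations write

$$f_ae^{sf_\#}-1=(f_a-1)e^{sf_\#}+(e^{sf_\#}-1).$$

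The first terms contribute at most $-S$. Where $sf_\#\le1$, the second terms contribute at most $2s\sum\mu f_\#\le C\tau$.

A remaining configuration with $sf_\#>1$ is a latch with $m_l>2v>t$. It has $P_l\ge m_l^2\ge2y_l$ by Lemma 4.1(2), and hence $\mu e^{f_\#}\le\exp(Cm_l-m_l^2/2)$. These latches together contribute $O(v^{-3})$. Thus

$$F_a(s)\le-cv^{-1-\epsilon}+Cv^{-1-6\epsilon}+O(v^{-3})<0 .$$

(c) *Every tight step has $\gamma_{y_i}\le2\tau$.* The brake that attains the minimum $h(t)$ is near. It has mass at least $e^{-M_T\tau}$, and on it $f_{y_i}=1$ and $f_\#\ge M_T$. If $\gamma_{y_i}>0$, the step equation gives $e^{-M_T\tau}e^{\gamma_{y_i}M_T}\le Z\le C$. So $\gamma_{y_i}\le\tau+C/M_T\le2\tau$.

We now count the slack steps. By (a), the decreases of $a$ in the block add up to at most $Cv^{2+\epsilon}\tau'=Cv^\theta$. Summing a geometric series gives the same bound for this block and all earlier ones together. The coordinate $a$ starts at 0 and is at most $Cv^\theta$ at the end of the block. So its increases also add up to at most $Cv^\theta$. By (b), the block has at most $Cv^\theta/\tau=Cv^{2-10\epsilon}$ slack steps.

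A step lowers $y_i$ by $\gamma_{y_i}$. By the Cauchy-Schwarz inequality and Lemma 4.1(1), the decreases in the slack steps add up to at most $Cv^{1-5\epsilon}$. By (c), those in the tight steps add up to at most $Cv^{2+\epsilon}\tau=Cv^{1-5\epsilon}$. Summing over the blocks with $v<u$ proves the lemma. □

*4.4 The latches.* For $j\ge J$ let $k_j$ be the first time at which $t\ge t_j$. Thus $k_J=0$.

**Lemma 4.3.** *For every $j\ge J$:*

(A$_j$) *$y_j\ge P_j$ at some time $k\le k_j$;*

(B$_j$) *$x\le-\frac34\,2^{-j}$ at all times $k$ with $k_j\le k<k_{j+1}$.*

*Proof.* Statement (A$_J$) holds by the choice of the starting point. We show that (A$_j$) implies (B$_j$), and that (B$_j$) implies (A$_{j+1}$).

Assume (A$_j$), and let $k_j\le k<k_{j+1}$. By Lemma 4.2,

$$y_j\ge P_j-Ct_{j+1}^{1-5\epsilon}\ge P_j\,(1-Ct_j^{-2\epsilon}).$$

Latch $j$ has mass at most $C$, so

$$x+2^{-j}\le\frac C{m_j}+m_j\Bigl(1-\frac{y_j}{P_j}+\frac{t_{j+1}}{t_j^2}\Bigr)\le Ct_j^{-\epsilon}\le2^{-j-2}.$$

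The last inequality holds because $t_j$ grows doubly exponentially and $J$ is large. This is (B$_j$).

Now assume (B$_j$), and put $u=t_{j+1}$. Suppose that $y_{j+1}<P_{j+1}=u^{1-2\epsilon}$ at all times up to $k_{j+1}$. Consider the steps that start with $u/2\le t<u$. Since $u/2\ge t_j$, statement (B$_j$) applies to them. They move $t$ by at least $u/2-C$. By the Cauchy-Schwarz inequality and Lemma 4.1(1), there are at least $cu^2$ of them.

At each of these steps we bound the masses of the latches with $l\equiv j+1$. If $l\ge j+1$, then $y_l\le P_l$ and $x+2^{-l}\le-2^{-j-2}$, so

$$\log\mu\le-2^{-j-2}m_l\le-\sqrt{m_l}.$$

If $l\le j+1-N$, then (4.1) gives $t/t_l^2\ge u^{1-\epsilon}/2$. Also $m_l(x+2^{-l})\le m_l^2$. So

$$\log\mu\le m_l^2\bigl(u^{1-2\epsilon}-\tfrac12u^{1-\epsilon}\bigr)\le-m_l^2\,u^{1-2\epsilon}.$$

The total mass of all these latches is therefore $O(u^{-3})$.

By Lemma 4.1(3), each of the steps raises $y_{j+1}$ by at least $cu^{-1-\epsilon}$. The coordinate was initially non-negative, and Lemma 4.2 bounds its decreases. So at time $k_{j+1}$

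$$y_{j+1}\ge cu^{1-\epsilon}-Cu^{1-5\epsilon}>u^{1-2\epsilon}.$$

This contradiction proves (A$_{j+1}$). □

*Proof of Proposition 2.3.* We have seen that $q_0[\exp(f_\#^\alpha)]<\infty$. Since $\alpha>1$, this gives $\Theta=\mathbf R^n$. Outside $\omega_\pm$ we have $f_t>1$, so every member of $\mathcal P$ is supported on $\omega_\pm$. The constraint on $f_x$ then makes it equal to $\tilde p$. If we set $x=1$ and let $t\to\infty$ with the other coordinates fixed, all masses except those of $\omega_\pm$ decrease to zero. Hence $Z\to2$ and $\tilde p\in\bar{\mathcal Q}$. This proves (1).

By Lemma 4.3, $x<0$ at all times. Thus $Z\ge2\cosh1$ and $q^{(k)}(\omega_+)\le e^{-2}q^{(k)}(\omega_-)$. With (4.2) this proves (2).

For (3), conditioning on $\Omega_m$ can only lower $Z$, and so it can only lower the divergence at each parameter vector. The proof of (1) gives a vector with divergence below $0.1$. The expectations of $\exp(f_\#^\alpha)$ are bounded because $q_0(\Omega_m)\ge q_0(\omega_+)$.

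For each fixed $k$, the $k$-th parameter vector for $\Omega_m$ converges to the one for $\Omega$ as $m\to\infty$. This follows by induction on $k$: the functions $F_i$ converge pointwise by dominated convergence, and the limit is strictly increasing, so their zeros converge. By (2), the divergence after $k$ steps exceeds $0.4$ for all large $m$. □

# 5. Application: Strings of Unbounded Length

In Section 4 the vector $b$ lies on the boundary of the possible feature expectations. In this section we show that away from the boundary the tail condition can be replaced by a much weaker one, and we return to the example of the introduction.

*5.1 Steep families.* Call the family *steep* if every $\lambda\in\Theta$ with $q_0[f_\#e^{\lambda\cdot f}]<\infty$ is an interior point of $\Theta$. This is the classical notion [2], and it holds whenever $\Theta$ is open. Call the data *interior* if $b$ lies in the relative interior of the convex hull of the support of the law of $f$ under $q_0$.

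**Proposition 5.1.** *If the family is steep and the data are interior, then the conclusions of Proposition 2.1 hold, $q_\star\in\mathcal Q$, and $D(q_\star\,\|\,q^{(k)})$ tends to zero geometrically.*

*Proof.* A feature with $b_i=0$ now vanishes almost surely and can be discarded. Let $H$ be the smallest linear subspace that contains $f-b$ almost surely. Both $L(\lambda)$ and $\lambda\circ q_0$ depend only on the orthogonal projection of $\lambda$ onto $H$.

For each unit vector $w\in H$ we have $q_0(w\cdot(f-b)>0)>0$. By compactness there is $\rho>0$ such that $q_0(w\cdot(f-b)>\rho)>\rho$ for all these $w$. So $L(\lambda)\le-\rho\|\lambda\|_2-\log\rho$ on $H$, and the projections of the $\lambda^{(k)}$ are bounded. Let $\lambda_\star$ be their limit along a subsequence.

Along this subsequence the densities of $q^{(k)}$ converge pointwise to $e^{\lambda_\star\cdot(f-b)+L_\infty}$. By Lemma 3.2, $\gamma^{(k)}\to0$. Fatou's lemma shows that $\lambda_\star\in\Theta$. Applied to the inequalities $\phi_i(\gamma_i)\le b_i$, it also shows that $q_0[f_\#e^{\lambda_\star\cdot f}]<\infty$. By steepness, $\lambda_\star$ is an interior point of $\Theta$.

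For large $k$ in the subsequence, $\phi_i$ is therefore finite on a fixed neighborhood of zero, and $\phi_i(\gamma_i)=b_i$. By dominated convergence $q_\star=\lambda_\star\circ q_0$ lies in $\mathcal P$, and $L(\lambda_\star)=L_\infty$. By (2.1), $D(q_\star\,\|\,q^{(k)})=L_\infty-L(\lambda^{(k)})\to0$, and Lemma 3.5 applies.

The function $L$ is strictly concave on $H\cap\Theta$, so the whole sequence of projections converges to $\lambda_\star$. Put $g=b-q^{(k)}[f]$. Near $\lambda_\star$ the derivatives $\phi_i'$ are bounded on a fixed neighborhood of zero, which gives $\Delta_k\ge c\|g\|_2^2$ for large $k$. The Hessian of $L$ at $\lambda_\star$ is negative definite on $H$, which gives $L_\infty-L(\lambda^{(k)})\le C\|g\|_2^2$. So the gap eventually shrinks by a fixed factor at each step. □

*5.2 Substring features.* Let $\Omega$ be the set of all strings over a finite alphabet. Let $q_0$ choose a length and then choose the letters independently and uniformly. Let each $f_i$ count the occurrences of a fixed non-empty substring, so that $f_\#(\omega)\le n|\omega|$. Let $\tilde p$ be the empirical distribution of a finite corpus of strings of positive probability. Unlike the spelling model of [8], this model is normalized over all lengths together.

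If the length has a Gaussian tail, Proposition 2.1 gives convergence for every corpus. If the length is Poisson, then $\Theta=\mathbf R^n$, and Proposition 5.1 gives geometric convergence for interior data.

The same is true if the length is geometric. In that case $q_0[e^{\lambda\cdot f}]$ is a sum over the paths of a finite automaton that remembers the last few letters. Every state is reachable and may end the string. So the sum is finite exactly when the transfer matrix has spectral radius below 1. This condition is open in $\lambda$, and hence the family is steep.

# 6. Extensions and Relations to Other Approaches

*6.1 Other forms of iterative scaling.* The auxiliary function of Section 3.1 is that of [8]. The method was carried over to Bregman distances in [3, 9], to regularized problems with bounded features in [10], and to general finite design matrices in [14]. Iterative scaling has also been proposed for grammars and logic programs [1, 12], where the set of trees can be infinite and the counts unbounded. Proposition 2.3 shows that the finite theorem does not transfer to infinite spaces merely because all the expectations exist.

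*6.2 Rates of convergence.* The comparison between the growth of the parameters and the decrease of the loss comes from [11], where the features are bounded. Lemma 3.3 is what makes it work without that bound. For Sinkhorn's algorithm on a fixed matrix, Wang [15] has obtained the sharp rate $O(1/k)$ in the boundary case. Proposition 2.2 does not compete with such results in its exponent. Its content is that the constants do not depend on $\sup f_\#$, and Proposition 2.3(3) shows that this requires the Gaussian exponent.

*6.3 Information projections.* The existence and form of $q_\star$ on general spaces are due to Csiszár [4] and to Csiszár and Matúš [6]. Rüschendorf [13] proved convergence of iterative proportional fitting on general spaces under additional conditions. That procedure fits a fixed number of marginals, so the difficulty of an unbounded feature sum does not arise for it. In the example of Section 4 the information projection exists and duality holds. Only the algorithm fails.

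*6.4 Extensions.* We have determined the critical exponent, but not an exact integral test. Convergence holds when $K(r)=O(r^2\log^2r)$, and for each $\delta>0$ it can fail with $K(r)=O(r^{2+\delta})$. The range in between is open. The counterexample also uses real-valued features, and their number grows as $\alpha$ approaches 2. We do not know whether the threshold is lower when the number of features is fixed, or when all of them are integer counts.
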